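# The Exact High-Rate Limit of Generalized Product Codes with Irregular Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many errors a generalized product code (GPC) with a prescribed degree distribution can correct on the binary symmetric channel when the Tanner graph, the linear component codes and the decoder are all free. The setting is the high-rate limit: the crossover probability $p$ tends to zero, bit degrees are bounded, each component code has at most $(t+o(1))\log_2(1/p)$ parity bits for a fixed $t$, and all but a vanishing fraction of the errors must be corrected. The answer is a one-dimensional minimization. For several classes of component codes and bits, it is an explicit convex region. Spatially coupled codes attain the whole region under conventional iterative bounded distance decoding, miscorrections included. The converse rests on an entropy inequality for the intersection of two linear codes, which requires neither a large length nor a large girth.

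## I. Introduction

A product code [1] protects each bit of an array by a row code and a column code. These are usually Bose–Chaudhuri–Hocquenghem (BCH) codes, which admit fast bounded distance decoding (BDD). Tanner [2] replaced the array by a graph, and staircase codes [3] showed how much a good graph can improve iterative decoding. In recent designs, a bit belongs to more than two component codes [4]. We call all of these codes GPCs.

Extending [6], Miao, Mandelbaum, Rapp, Jäkel and Schmalen [5] derived a decoding evolution (DE) for GPCs whose variable nodes (VNs) have irregular degrees. For a family of extended staircase codes, they found that the threshold rises with the fraction of degree-3 VNs, most strongly for weak component codes. DE evaluates one structure at a time under an idealized decoder. It leaves open how well *any* code with a given degree distribution can perform.

Two kinds of upper bounds bear on this question. The first, due to Gallager [7] and developed in [8], treats each parity check separately. It applies to every graph but is generally not tight. The second uses the area theorem [9], interpolation [10], or the orientability of random hypergraphs [11]–[13]. It can be tight, but it requires a random or locally tree-like graph. On the constructive side, spatial coupling raises the iterative threshold to the potential threshold of the underlying ensemble [14], [15], including for high-rate GPC ensembles [16], [17] and random hypergraphs [18]. These results do not exclude a structured graph that does better.

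In this work, we prove a tight converse for all Tanner graphs in the high-rate limit. Let a fraction $L_r$ of the bits have degree $r\ge2$, with $r$ bounded, and put $L(x)=\sum_rL_rx^r$. Give each component code a budget of $(t+o(1))\log_2(1/p)$ parity bits, and require the decoder to correct all but a vanishing fraction of the errors. As $p\to0$, the largest possible ratio of the Shannon redundancy to the total parity budget is

$$
\eta^\star(L,t)=\inf_{\lambda>0}\frac{\Psi_{\ge t+1}(\lambda)}{L\big(\Psi_{\ge t}(\lambda)\big)},\qquad \Psi_{\ge t}(\lambda)=\mathbb P(\mathsf{Po}(\lambda)\ge t). \tag{1}
$$

For regular $L$, this is the known normalized orientability threshold of the uniform random hypergraph [12], [13]. The new statement is that no graph and no decoder exceeds it. Formula (1) is a special case of Theorem 3, which also treats mixtures of component codes, a topic left open in [5].

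The main tool is Theorem 1. It implies that the potential at any DE fixed point bounds the erasure-channel entropy of a finite code from below, whatever its cycles. Ruozzi [19] proved an analogous bound for log-supermodular partition functions by a different method. Our achievability proof follows the potential method of [15].

**Notation:** Boldface letters denote vectors, which are compared componentwise. We write $[n]=\{1,\dots,n\}$ and $u^+=\max(u,0)$. A Poisson variable of mean $\lambda$ is denoted by $\mathsf{Po}(\lambda)$, and $h_2$ is the binary entropy function. The function

$$
g_t(\lambda)=\mathbb E(\mathsf{Po}(\lambda)-t)^+=\lambda\Psi_{\ge t}(\lambda)-t\Psi_{\ge t+1}(\lambda) \tag{2}
$$

is convex, with derivative $\Psi_{\ge t}$.

## II. GPCs and Their Loads

**Definition 1.** A *GPC* over a field $\mathbb F$ is given by a Tanner graph with VNs $j\in[M]$ and check nodes (CNs) $c\in[N]$, and by a linear component code $\mathcal C_c$ on the neighbors $V_c$ of each CN. Its codewords are the words whose restriction to each $V_c$ lies in $\mathcal C_c$. We write $\mathcal N(j)$ for the CNs adjacent to $j$, and put $r_j=|\mathcal N(j)|$ and $\mathcal N(A)=\bigcup_{j\in A}\mathcal N(j)$. $\Delta$

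Component lengths are arbitrary, and two component codes may share any number of bits.

Each CN has an integer *capability* $t_c\ge1$. In a round of iterative BDD (iBDD), every CN looks for a component codeword within distance $t_c$ and proposes the differing bits. Every bit proposed by at least one CN is flipped. In the idealized *miscorrection-free* (MF) decoder of [5], a CN clears its errors if it has at most $t_c$ of them, and otherwise does nothing.

**Definition 2.** Divide the CNs into *positions* $i\in[I]$. Position $i$ contains $N_i$ CNs of capability $t_i$. The *type* of a VN is the multiset $\tau$ of the positions of its CNs. If there are $M_\tau$ VNs of type $\tau$, the *load* on a binary symmetric channel (BSC) with crossover probability $p$ is the vector $(pM_\tau/N)_\tau$. $\Delta$

The connection tensors of [5], together with the position sizes, determine the counts $M_\tau$. We retain only these counts, so the CNs of one position need not be alike.

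**Example 1.** The 3D product code of side $n$ has three positions with $n^2$ CNs each. Its only type is $\{1,2,3\}$, with load $pn/3$.

**Example 2.** Any GPC with a common capability $t$ can be described with $I=1$. Types are then degrees, and degree $r$ has load $\eta tL_r$, where $\eta=pM/(tN)$.

Fix $I$, the capabilities $t_i$, positive fractions $\gamma_i$ with sum one, and a finite set $\mathcal T$ of types of size at least two.

**Definition 3.** A vector $\boldsymbol\mu\in[0,\infty)^{\mathcal T}$ is *achievable* if there is a sequence of binary GPCs with types in $\mathcal T$, of decoders, and of crossover probabilities $p\to0$ such that:

1. $N_i/N\to\gamma_i$ and $pM_\tau/N\to\mu_\tau$;
2. all component codes at position $i$ have at most $(t_i+o(1))\log_2(1/p)$ parity bits;
3. for a uniformly chosen codeword, the expected number of wrong bits after decoding is $o(N)$. $\Delta$

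A $t_i$-error-correcting BCH code of length $\Theta(1/p)$ satisfies the second condition.

**Definition 4.** The *load region* $\mathcal R$ consists of all $\boldsymbol\mu\ge\boldsymbol0$ such that

$$
\sum_{\tau\in\mathcal T}\mu_\tau\prod_{i\in\tau}\Psi_{\ge t_i}(\lambda_i)\le\sum_{i=1}^I\gamma_it_i\Psi_{\ge t_i+1}(\lambda_i)
\quad\text{for all }\boldsymbol\lambda\in[0,\infty)^I. \tag{3}
$$

Products over $\tau$ respect multiplicities. $\Delta$

The constraints are linear in $\boldsymbol\mu$, so $\mathcal R$ is convex. We will show that it is the set of achievable loads.

## III. An Entropy Inequality for Every Tanner Graph

In this section, we derive Theorem 1, which bounds a GPC in terms of its separate component codes. The method is to split the shared coordinates of two codes one at a time.

For a linear code $\mathcal C\subseteq\mathbb F^M$, let $\mathcal C(\mathcal E)$ be the subcode supported in $\mathcal E\subseteq[M]$. Define

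$$
H_{\mathcal C}(\boldsymbol b)=\mathbb E\dim\mathcal C(\mathcal E),
$$

where $\mathcal E$ contains each $j$ independently with probability $b_j$. For finite $\mathbb F$, this is the conditional entropy of a codeword, in symbols, after the coordinates in $\mathcal E$ are erased. We also allow infinite fields.

For $b,z>0$, put $\varphi(b,z)=z+z\ln(b/z)$. Since $1+\ln u\le u$,

$$
\varphi(b,z)\le bx-z\ln x\quad\text{for all }x>0, \tag{4}
$$

with equality at $x=z/b$. Fix $p\in(0,1]$ and $\boldsymbol z\in(0,p]^M$. For a code $\mathcal C$ on a subset of the coordinates, define

$$
\Gamma(\mathcal C)=\min_{z_j\le b_j\le p}\Big\{H_{\mathcal C}(\boldsymbol b)-\sum_j\varphi(b_j,z_j)\Big\},
$$

where $j$ runs over that subset.

**Lemma 1.** Any two linear codes $\mathcal C',\mathcal C''\subseteq\mathbb F^M$ satisfy $\Gamma(\mathcal C'\cap\mathcal C'')\ge\Gamma(\mathcal C')+\Gamma(\mathcal C'')$.

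*Proof.* Fix $\boldsymbol b$ with $z_j\le b_j\le p$. We construct $b_j',b_j''\in[z_j,b_j]$ with $b_j'b_j''=b_jz_j$ such that

$$
H_{\mathcal C'\cap\mathcal C''}(\boldsymbol b)\ge H_{\mathcal C'}(\boldsymbol b')+H_{\mathcal C''}(\boldsymbol b'')-\sum_jz_j. \tag{5}
$$

This suffices, because the product condition gives $\varphi(b_j',z_j)+\varphi(b_j'',z_j)=\varphi(b_j,z_j)+z_j$.

Impose random constraints on the pairs $(\boldsymbol u,\boldsymbol v)\in\mathcal C'\times\mathcal C''$, using independent coins.

- A *tied* coordinate $j$ always requires $u_j=v_j$. With probability $1-b_j$, it also requires both to vanish.
- A *split* coordinate requires $u_j=0$ with probability $1-b_j'$ and, independently, $v_j=0$ with probability $1-b_j''$.

Let $D_k$ be the expected dimension of the solution space when coordinates $1,\dots,k$ are split and the others are tied. Then $D_0=H_{\mathcal C'\cap\mathcal C''}(\boldsymbol b)$ and $D_M=H_{\mathcal C'}(\boldsymbol b')+H_{\mathcal C''}(\boldsymbol b'')$. Given the parameters for $j<k$, we choose $b_k',b_k''$ so that $D_k\le D_{k-1}+z_k$.

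Let $W$ be the random solution space of the constraints at all coordinates other than $k$. Let $\Pi\subseteq\mathbb F^2$ and $W_0$ be the image and kernel of its projection onto $(u_k,v_k)$. Consider the events

$$
A=\{(1,0)\in\Pi\},\qquad B=\{\Pi\text{ contains a vector with nonzero second entry}\},
$$

with probabilities $\alpha$ and $\beta$. Removing a zero constraint enlarges $W$ and preserves both events. By Harris's inequality [20], increasing events of independent coins are nonnegatively correlated. Hence $\mathbb P(A\cap B)\ge\alpha\beta$.

On $A\cap B$ we have $\Pi=\mathbb F^2$, so $(1,1)\in\Pi$. Tying coordinate $k$ therefore gives

$$
D_{k-1}\ge\mathbb E\dim W_0+b_k\alpha\beta.
$$

Now split coordinate $k$ instead, and project the surviving part of $\Pi$ onto its second entry. The kernel is nonzero only if $A$ holds and $u_k$ is unconstrained. The image is nonzero only if $B$ holds and $v_k$ is unconstrained. Both have dimension at most one, so

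$$
D_k\le\mathbb E\dim W_0+b_k'\alpha+b_k''\beta.
$$

If $b_k\alpha\ge z_k$, take $b_k'=z_k/\alpha$ and $b_k''=b_k\alpha$. Then $b_k'\alpha+b_k''\beta=z_k+b_k\alpha\beta$. Otherwise, take $b_k'=b_k$ and $b_k''=z_k$. Then

$$
b_k'\alpha+b_k''\beta=z_k+b_k\alpha\beta-(1-\beta)(z_k-b_k\alpha)\le z_k+b_k\alpha\beta.
$$

In both cases the parameters lie in $[z_k,b_k]$, have product $b_kz_k$, and give $D_k\le D_{k-1}+z_k$. Summing over $k$ proves (5). ∎

A GPC $\mathcal C$ is the intersection of the codes $\mathcal C_c\times\mathbb F^{[M]\setminus V_c}$. An unconstrained coordinate contributes $\min_b\{b-\varphi(b,z_j)\}=0$ to $\Gamma$, by (4). Repeated use of Lemma 1 thus gives $\Gamma(\mathcal C)\ge\sum_c\Gamma(\mathcal C_c)$. Taking $\boldsymbol b=p\boldsymbol1$ in the definition of $\Gamma(\mathcal C)$, we obtain Theorem 1.

**Theorem 1.** For every GPC $\mathcal C$ over any field, every $p\in(0,1]$ and every $\boldsymbol z\in(0,p]^M$,

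$$
H_{\mathcal C}(p\boldsymbol1)\ge\sum_{j=1}^M\varphi(p,z_j)+\sum_{c=1}^N\Gamma(\mathcal C_c). \tag{6}
$$

## IV. Converse Bounds for GPCs

We now turn (6) into finite-length bounds on the BSC. Let $\mathcal E$ be the set of channel errors, and write $t(U)=\sum_{c\in U}t_c$. Define the *deficiency*

$$
\delta(\mathcal E)=\max_{A\subseteq\mathcal E}\big(|A|-t(\mathcal N(A))\big).
$$

An MF component decoder corrects at most $t_c$ errors in total, since none remain after its first success. Hence MF decoding leaves at least $\delta(\mathcal E)$ errors under every schedule.

### A. The Expected Deficiency

Choose any numbers $\lambda_c\ge0$, and put

$$
x_c=\Big(\Psi_{\ge t_c}(\lambda_c)-\frac p2\Big)^+,\qquad
\Lambda=p\sum_j\prod_{c\in\mathcal N(j)}x_c-\sum_ct_c\Psi_{\ge t_c+1}(\lambda_c). \tag{7}
$$

We claim that $\mathbb E\delta(\mathcal E)\ge\Lambda$. Deleting a CN with $x_c=0$, together with its VNs, does not increase $\delta$ or decrease $\Lambda$. We may therefore assume that all $x_c>0$.

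Construct an auxiliary GPC $\mathcal C$ on the same graph, over a field of rational functions. Give CN $c$ exactly $t_c$ parity checks on $V_c$, with all coefficients distinct indeterminates. The rank of a set of columns of such a matrix is the size of a largest matching of those columns to rows along nonzero entries [21]. The defect form of Hall's theorem then gives $\dim\mathcal C(\mathcal E)=\delta(\mathcal E)$. Likewise,

$$
H_{\mathcal C_c}(\boldsymbol b)=\mathbb E\Big(\sum_{j\in V_c}B_j-t_c\Big)^+,
$$

where the $B_j$ are independent Bernoulli variables with means $b_j\le p$.

Couple $B_j$ with $Z_j\sim\mathsf{Po}(b_j)$ so that $B_j=1$ whenever $Z_j\ge1$. Then $\mathbb E(Z_j-B_j)^+=b_j-1+e^{-b_j}\le pb_j/2$. With $\sigma=\sum_{j\in V_c}b_j$, it follows that

$$
H_{\mathcal C_c}(\boldsymbol b)-x_c\sigma\ \ge\ g_{t_c}(\sigma)-\sigma\Psi_{\ge t_c}(\lambda_c)\ \ge\ -t_c\Psi_{\ge t_c+1}(\lambda_c).
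$$

The last step holds by (2), because the middle expression is smallest at $\sigma=\lambda_c$.

Take $z_j=p\prod_{c\in\mathcal N(j)}x_c$. Inequality (4) with $x=x_c$ now yields

$$
\Gamma(\mathcal C_c)\ge-t_c\Psi_{\ge t_c+1}(\lambda_c)+\sum_{j\in V_c}z_j\ln x_c.
$$

Moreover, $\varphi(p,z_j)=z_j-z_j\sum_{c\in\mathcal N(j)}\ln x_c$. The logarithms cancel in (6), which proves the claim.

### B. Arbitrary Decoders

Return to a binary GPC, and suppose that $\mathcal C_c$ has at most $t_c\nu$ parity bits. Let $p<1/2$ and $\rho=h_2'(p)=\log_2\frac{1-p}p$. For a uniform codeword $\boldsymbol X$, the received word $\boldsymbol Y$ and its syndrome $\boldsymbol S$,

$$
H(\boldsymbol X\mid\boldsymbol Y)=Mh_2(p)-H(\boldsymbol S).
$$

Choose a set $A$ attaining $\delta(\mathcal E)$ by a fixed rule, and put $U=\mathcal N(A)$. A CN outside $U$ sees no bit of $A$. The syndrome is therefore determined by $U$, the set $\mathcal E\setminus A$, and the syndromes of the CNs in $U$. Subadditivity of entropy and concavity of $h_2$ give

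$$
\begin{aligned}
H(\boldsymbol S)&\le N+Mh_2\big(p-\mathbb E|A|/M\big)+\nu\,\mathbb E\,t(U)\\
&\le N+Mh_2(p)-\rho\,\mathbb E|A|+\nu\,\mathbb E\,t(U).
\end{aligned}
$$

Consequently,

$$
H(\boldsymbol X\mid\boldsymbol Y)\ge\rho\,\mathbb E\delta(\mathcal E)-(\nu-\rho)^+\sum_ct_c-N.
$$

If a decoder leaves $N_{\rm err}$ wrong bits on average, then the bitwise Fano inequality and the tangent to $h_2$ at $p$ give

$$
H(\boldsymbol X\mid\boldsymbol Y)\le Mh_2(N_{\rm err}/M)\le\rho N_{\rm err}-M\log_2(1-p).
$$

Combining these bounds, we obtain Theorem 2.

**Theorem 2.** Consider any Tanner graph on a BSC with $0<p<1/2$. For any $\lambda_c\ge0$, let $\Lambda$ be given by (7).

(a) We have $\mathbb E\delta(\mathcal E)\ge\Lambda$. Thus MF decoding leaves at least $\Lambda$ errors on average.

(b) If each component code is binary and linear with at most $t_c\nu$ parity bits, then every decoder satisfies

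$$
N_{\rm err}\ge\Lambda-\frac{(\nu-\rho)^+\sum_ct_c+N-M\log_2(1-p)}{\rho}. \tag{8}
$$

Under Definition 3, we can take $\nu=(1+o(1))\rho$, and the fraction in (8) is $o(N)$. Set $\lambda_c=\lambda_i$ at position $i$, divide by $N$, and pass to the limit. The result is (3), so every achievable load lies in $\mathcal R$.

## V. Attaining the Load Region

In this section, we complete the derivation of Theorem 3. We first analyze a coupled recursion, then realize it by a Tanner graph, and finally control miscorrections.

### A. The Coupled Recursion

Let $P$ be a polynomial in $K$ variables with nonnegative coefficients and $P(\boldsymbol0)=0$. Let $Q$ be continuously differentiable on a box containing $\boldsymbol0$ and $\nabla P(\boldsymbol1)$. Assume that $Q(\boldsymbol0)=0$, that $\nabla Q(\boldsymbol0)=\boldsymbol0$, and that $\nabla Q$ is nondecreasing with values in $[0,1]^K$.

A *fixed point* is a pair with $\boldsymbol a=\nabla P(\boldsymbol x)$ and $\boldsymbol x=\nabla Q(\boldsymbol a)$. Its *potential* is

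$$
\Phi(\boldsymbol a,\boldsymbol x)=Q(\boldsymbol a)+P(\boldsymbol x)-\boldsymbol a\cdot\boldsymbol x.
$$

The coupled recursion of length $J$ and width $w$ starts from $\boldsymbol x_k=\boldsymbol1$ for $k\in[J+w-1]$ and repeats

$$
\bar{\boldsymbol x}_s=\frac1w\sum_{k=s}^{s+w-1}\boldsymbol x_k,\qquad
\boldsymbol a_k=\frac1w\sum_{\substack{s\in[J]\\k-w<s\le k}}\nabla P(\bar{\boldsymbol x}_s),\qquad
\boldsymbol x_k\leftarrow\nabla Q(\boldsymbol a_k). \tag{9}
$$

The next lemma is the shift argument of [15] in the form that we need.

**Lemma 2.** For every $w$, there is a fixed point $(\boldsymbol a,\boldsymbol x)$ with

$$
\Phi(\boldsymbol a,\boldsymbol x)\ge-\|\nabla P(\boldsymbol1)\|_1/w
$$

such that, for every $J$, each $\boldsymbol x_k$ in (9) decreases to a limit at most $\boldsymbol x$.

*Proof.* The iterates decrease by monotonicity. Taking $J=\infty$ only increases them, and makes them nondecreasing in $k$. Let $(\boldsymbol a_k,\boldsymbol x_k)$ be their limits in this case. As $k\to\infty$, these increase to a fixed point $(\boldsymbol a,\boldsymbol x)$.

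Put $\boldsymbol a_0=\boldsymbol x_0=\boldsymbol0$, and define $\bar{\boldsymbol x}_0$ as in (9). Exchanging sums of nonnegative terms gives

$$
\sum_{k\ge1}\boldsymbol a_k\cdot(\boldsymbol x_k-\boldsymbol x_{k-1})
=\sum_{s\ge1}\nabla P(\bar{\boldsymbol x}_s)\cdot(\bar{\boldsymbol x}_s-\bar{\boldsymbol x}_{s-1}).
$$

Since $\nabla Q$ is nondecreasing, $\boldsymbol x_{k-1}\cdot(\boldsymbol a_k-\boldsymbol a_{k-1})\le Q(\boldsymbol a_k)-Q(\boldsymbol a_{k-1})$. Summation by parts shows that the left side is at least $\boldsymbol a\cdot\boldsymbol x-Q(\boldsymbol a)$.

Each increment $\bar{\boldsymbol x}_s-\bar{\boldsymbol x}_{s-1}$ lies in $[0,1/w]^K$. Since $\nabla P$ is nondecreasing, the $s$th term on the right is at most

$$
P(\bar{\boldsymbol x}_s)-P(\bar{\boldsymbol x}_{s-1})+\tfrac1w\boldsymbol1\cdot\big(\nabla P(\bar{\boldsymbol x}_s)-\nabla P(\bar{\boldsymbol x}_{s-1})\big).
$$

These terms telescope to at most $P(\boldsymbol x)+\|\nabla P(\boldsymbol1)\|_1/w$. ∎

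### B. Code Construction

Fix $\boldsymbol\mu\in\mathcal R$ and $\varepsilon\in(0,1)$. Apply Lemma 2 to

$$
P(\boldsymbol x)=(1-\varepsilon)\sum_\tau\mu_\tau\prod_{i\in\tau}x_i,\qquad
Q(\boldsymbol a)=\sum_i\gamma_i\,g_{t_i}(a_i/\gamma_i).
$$

By (2) and (3) with $\lambda_i=a_i/\gamma_i$, every fixed point satisfies $\Phi\le-\varepsilon P(\boldsymbol x)$. For large $w$, the fixed point of Lemma 2 therefore has $P(\boldsymbol x)<\varepsilon$. Fix such a $w$ and put $J=\lceil w/\varepsilon\rceil$. Then fix a number $\ell$ of iterations after which $P(\bar{\boldsymbol x}_s)\le\varepsilon$ for all $s\in[J]$. None of these choices depends on $p$.

Let $p\to0$ and $m=\lceil p^{-2}\rceil$. Each section $k\in[J+w-1]$ contains $\lceil\gamma_im\rceil$ CNs of position $i$. Each section $s\in[J]$ contains $\lfloor(1-\varepsilon)\mu_\tau m/p\rfloor$ VNs of type $\tau$. For each element $i$ of its type, such a VN independently chooses a uniform CN of position $i$ from sections $s,\dots,s+w-1$.

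We analyze MF decoding by the branching process argument of [5], [6]. Explore the erroneous VNs to depth $\ell$ around a given error. With probability tending to one, no cycle appears, and the binomial offspring counts converge to independent Poisson variables. At a CN of position $i$, each adjacent section contributes errors of type $\tau$ with mean $(1-\varepsilon)\mu_\tau/(w\gamma_i)$ times the multiplicity of $i$ in $\tau$.

On this tree, a CN fails to remove an error when at least $t_i$ of its other errors have survived. These failure probabilities obey (9). The expected number of errors after $\ell$ rounds is thus

$$
m\sum_{s\in[J]}P(\bar{\boldsymbol x}_s)+o(m)\le(\varepsilon+o(1))N.
$$

Delete every VN that chooses a CN twice or shares two CNs with another VN. Each VN is deleted with probability $O(1/m+M/m^2)=O(p)$, and deletions cannot harm MF decoding. By a Chernoff bound, with probability tending to one all component lengths are at most $n=\lceil C/p\rceil$, for a suitable constant $C$.

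By Markov's inequality, we can now fix a graph without 4-cycles in which a vanishing fraction of the VNs was deleted, all component lengths are at most $n$, and MF decoding leaves at most $3\varepsilon N$ errors on average.

### C. Miscorrections

Shortening is a known remedy for miscorrections; see [5, Sec. V]. We show that it suffices at a negligible cost in redundancy.

Put $\nu=\lceil\log_2(n\ln n)\rceil=(1+o(1))\log_2(1/p)$. Each CN assigns distinct, uniformly random nonzero locators from $\mathbb F_{2^\nu}$ to its bits. Its component code is the primitive $t_c$-error-correcting BCH code shortened to these locators. This code has at most $t_c\nu$ parity bits.

Fix an error set $F\subseteq V_c$ with $|F|>t_c$. A miscorrection is a set $Z\subseteq V_c$ with $|Z|\le t_c$ such that $F\triangle Z$ supports a nonzero codeword. By unique decoding in the parent code, the locators of $F$ determine the only possible locator set for $Z$. There are two cases.

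- If $Z\subseteq F$, the locators of a nonempty subset of $F$ sum to zero. This has probability at most $2^{|F|}/(2^\nu-n)$.
- Otherwise, a field element determined by the locators of $F$ must be assigned to a bit of $V_c\setminus F$. This has probability at most $n/(2^\nu-n)$.

The error sets met by the MF decoder are independent of the locators. They are subsets of the channel errors, so $\mathbb E\,2^{|F|}\le(1+p)^n=O(1)$. Let $B_u$ count the CNs at which BDD would miscorrect the MF input of round $u$. Then $\mathbb EB_u=O(N/\ln n)$.

Let $E_u$ count the bits on which iBDD and MF decoding differ after round $u$. Their proposals can differ only at a CN counted by $B_u$ or adjacent to a differing bit. With $t_{\max}$ and $r_{\max}$ the largest capability and VN degree,

$$
E_u\le E_{u-1}+2t_{\max}\,(r_{\max}E_{u-1}+B_u),\qquad E_0=0.
$$

Since $\ell$ is fixed, $\mathbb EE_\ell=o(N)$. For small $p$, some choice of locators therefore lets iBDD leave at most $4\varepsilon N$ errors on average.

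The load tends to $(1-\varepsilon)\frac J{J+w-1}\boldsymbol\mu$. Letting $\varepsilon\to0$ sufficiently slowly shows that $\boldsymbol\mu$ is achievable. Together with Section IV, we obtain our main result.

**Theorem 3.** Fix the fractions $\gamma_i$, the capabilities $t_i$ and the finite set of types $\mathcal T$. A load $\boldsymbol\mu$ is achievable in the sense of Definition 3 if and only if $\boldsymbol\mu\in\mathcal R$. Every such load is achieved with Tanner graphs free of 4-cycles, shortened BCH component codes, and conventional iBDD.

## VI. Applications of the Bounds

### A. Degree Distributions and Component Mixtures

In Example 2, condition (3) reads $\eta\le\eta^\star(L,t)$. Since $h_2(p)\sim p\log_2(1/p)$, the number $\eta$ is asymptotically the ratio of the Shannon redundancy $Mh_2(p)$ to the parity budget. This proves (1). Taking $I=1$ imposes no structure, so the result covers every interleaver and every form of coupling.

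For a mixture of component codes, put $\eta=pM/\sum_ct_c$ and use one position per capability. By Theorem 3, the best $\eta$ for a prescribed mixture and a prescribed $L$ is the value of a semi-infinite linear program: maximize $\eta$ subject to $\boldsymbol\mu\in\mathcal R$ and

$$
\sum_{|\tau|=r}\mu_\tau=\eta L_r\sum_i\gamma_it_i\quad\text{for all }r.
$$

Suppose instead that we only require a mean VN degree of at most $d\ge2$ and capabilities of at most $t$. Let $L^{(d)}$ be the distribution with mean $d$ on $\{\lfloor d\rfloor,\lceil d\rceil\}$. For $x\in(0,1)$, the map $r\mapsto x^r$ is convex and decreasing, so $L(x)\ge L^{(d)}(x)$. If $\Psi_{\ge t}(\lambda)=x$, then (2) gives

$$
\Psi_{\ge t+1}(\lambda)=\max_{u\ge0}\Big\{ux-\mathbb E\big(\mathsf{Po}(tu)/t-1\big)^+\Big\}.
$$

The variable $\mathsf{Po}(tu)/t$ is an average of $t$ independent copies of $\mathsf{Po}(u)$. By Jensen's inequality applied to leave-one-out averages, the right side is nondecreasing in $t$ for fixed $x$. Applying Theorem 2 with $\Psi_{\ge t_c}(\lambda_c)=x$ at every CN thus gives $\eta L^{(d)}(x)\le\Psi_{\ge t+1}(\lambda)$ in the limit. We obtain the following design rule.

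**Corollary 1.** In the high-rate limit of Definition 3, among GPCs with bounded VN degrees, mean degree at most $d\ge2$ and capabilities at most $t$, the largest achievable $\eta$ is $\eta^\star(L^{(d)},t)$. It is attained with at most two consecutive degrees and with capability $t$ at every CN.

For $t=1$, the optimality of consecutive degrees was known within the fully random hypergraph model [11].

### B. Extended Staircase Codes

The codes of [5] use degrees 2 and 3, which is an optimal choice for their mean degree by Corollary 1. Numerical evaluation of (1) gives the following values of $\eta^\star$.

| $L(x)$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| $x^2$ | 0.500 | 0.897 | 0.959 |
| $(x^2+x^3)/2$ | 0.810 | 0.967 | 0.990 |
| $x^3$ | 0.918 | 0.988 | 0.997 |

The trend observed in [5] thus also holds for the best possible codes: degree-3 VNs help, and they help most for $t=1$.

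The $t=2$ example of [5] has $M/N=95$. Its DE curves drop near $p=0.0177$ for degree 2 and $p=0.0192$ for degree 3. In the same Poisson approximation, (1) places the limits at $0.0189$ and $0.0208$. Within this approximation, redesigning the interleaver or the schedule can gain less than 9%.

### C. Fixed Component Length on the Erasure Channel

Theorem 1 also gives a tight threshold away from the high-rate limit. We need the following form of the Poisson rounding argument of Dughmi, Roughgarden and Yan [22].

**Lemma 3.** $H_{\mathcal C}(\boldsymbol b)$ is a convex function of $(\ln b_j)_j$.

*Proof.* Let $\operatorname{rk}$ denote the rank of a set of coordinate functionals on $\mathcal C(\mathcal E)$. By multilinearity, entry $(i,j)$ of the Hessian is $\mathbb E[\operatorname{rk}\{i\}+\operatorname{rk}\{j\}-\operatorname{rk}\{i,j\}]$, also for $i=j$. The bracket is the indicator that the two functionals are nonzero and proportional. For each $\mathcal E$, this matrix consists of all-one diagonal blocks and zeros, so it is positive semidefinite. ∎

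Fix a GPC $\mathcal C_0$ over a finite field whose components have minimum distance at least two. Index $\boldsymbol a$ and $\boldsymbol x$ by the edges of its Tanner graph, and put

$$
P(\boldsymbol x)=p\sum_j\prod_{c\in\mathcal N(j)}x_{cj},\qquad Q(\boldsymbol a)=\sum_cH_{\mathcal C_c}(\boldsymbol a_c).
$$

The derivative $\partial H_{\mathcal C_c}/\partial a_{cj}$ is the probability that CN $c$ cannot recover symbol $j$ from its other symbols. These functions therefore satisfy the assumptions of Section V-A, and their fixed points are those of DE at erasure probability $p$.

At a fixed point, put $z_j=p\prod_{c\in\mathcal N(j)}x_{cj}$, so that $z_j=a_{cj}x_{cj}$ on every edge. If $z_j=0$, then coordinate $j$ almost surely vanishes on the random subcode defining each $H_{\mathcal C_c}(\boldsymbol a_c)$. Shortening such coordinates changes neither these entropies nor the other $z_j$, and cannot increase $H_{\mathcal C_0}$. We may thus assume that all $z_j>0$.

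The function minimized in $\Gamma(\mathcal C_c)$ is stationary at $\boldsymbol a_c$. By Lemma 3,

$$
\Gamma(\mathcal C_c)\ge H_{\mathcal C_c}(\boldsymbol a_c)-\sum_{j\in V_c}z_j(1-\ln x_{cj}).
$$

Applying Theorem 1 at any erasure probability $q\in[p,1]$ now gives

$$
H_{\mathcal C_0}(q\boldsymbol1)\ge\Phi(\boldsymbol a,\boldsymbol x)+P(\boldsymbol x)\ln(q/p). \tag{10}
$$

An *$m$-fold lift* of $\mathcal C_0$ replaces each node by $m$ copies and each edge by an arbitrary perfect matching, keeping the component codes. Every fixed point extends to every lift, which multiplies the right side of (10) by $m$. Let $p^\star$ be the infimum of all $p$ having a fixed point with $P(\boldsymbol x)>0$ and $\Phi\ge0$, with $p^\star=1$ if there is none. For $q>p^\star$, some fixed point makes the right side of (10) positive. Shortening one symbol lowers the entropy by at most one.

For $q<p^\star$, take $p=q$. The fixed points with $P(\boldsymbol x)\ge\varepsilon/2$ form a compact set on which $\Phi<0$. For large $w$, Lemma 2 therefore gives $P(\boldsymbol x)<\varepsilon/2$.

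To realize (9), arrange $J+w-1$ sections in a cycle, each with $m'$ copies of every node, where $w$ divides $m'$. Independently for each base edge, split the copies of both endpoints in each section at random into equal groups $u=0,\dots,w-1$. Randomly match group $u$ of VN section $s$ to group $u$ of CN section $s+u$. Shorten the VN sections beyond $J$.

As $m'\to\infty$, neighborhoods of fixed depth become trees with independent uniform offsets, so iterative decoding follows (9), as in [14]. Taking $J$, the number of iterations and $m'$ large, in that order, we obtain Theorem 4.

**Theorem 4.** Let $\mathcal C_0$ and $p^\star$ be as above, and let $q$ be the erasure probability.

(a) If $q>p^\star$, there is $\kappa>0$ such that every $m$-fold lift, shortened in $s$ symbols, leaves at least $\kappa m-s$ symbols undetermined on average under optimal decoding.

(b) If $q<p^\star$, then for every $\varepsilon>0$, some $m$-fold lift, shortened in at most $\varepsilon m$ symbols, leaves at most $\varepsilon m$ erasures on average under iterative decoding with optimal component decoders.

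## VII. Conclusion

We determined the high-rate limit of GPCs on the BSC for every bounded degree distribution and every finite mixture of capabilities, over all Tanner graphs and decoders. Conventional iBDD attains it. Our criterion is the fraction of uncorrected errors, so error floors are not addressed, and the attaining graphs come from a random choice. A tight converse for arbitrary decoders on a BSC with fixed crossover probability remains open.
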